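\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathscr{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|_{\mathcal{H}_{2,\Omega}}}
\newcommand{\tl}{\tilde{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Least-squares Proof of the Properties of Frequency-limited
Pseudo-optimal Model Order Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
This paper gives a short proof of the six-part theorem of Zulfiqar, Sreeram, and Du on the
frequency-limited pseudo-optimal rational Krylov algorithm (FLPORK) for stable real linear
systems. The only tool is an elementary lemma that identifies the solution of a
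frequency-limited Sylvester equation with an inner product over the frequency band. For models
with simple poles, the lemma shows that the Gramian-based condition and the two tangential
interpolation conditions in the theorem are three ways of writing one orthogonality relation.
It also shows that the formula defining FLPORK is the formula for a linear least-squares fit.
The error therefore cannot increase when the interpolation data are enlarged, and this
conclusion needs neither the equivalences nor simple poles.

\medskip
\noindent\textbf{Keywords:} $\mathcal{H}_2$-norm, least squares, limited frequency interval,
pseudo-optimal

\section{Introduction}

Model order reduction (MOR) replaces a dynamical system of high order by a reduced-order model
(ROM) that is cheaper to simulate and responds to inputs in nearly the same way. Often the
agreement matters only on a band of frequencies. Gawronski and Juang \cite{GJ} adapted Moore's
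balanced truncation \cite{Moore} to this situation by restricting the integrals that define the
Gramians to the band. Restricting the $\mathcal{H}_2$-norm in the same way leads to the
frequency-limited $\mathcal{H}_2$-optimal MOR problem. Its necessary conditions are given in
terms of Gramians in \cite{PL} and in terms of tangential interpolation in \cite{Vui}.

A pseudo-optimal method enforces only some of the necessary conditions and thereby avoids
iteration. On the whole frequency axis, this is done by the pseudo-optimal rational Krylov
algorithm (PORK) \cite{Wolf}, whose cumulative form has a monotonically decaying error
\cite{Panzer,Wolf}. In \cite{ZSDa}, PORK is carried over to a band under the name FLPORK. In
\cite[Theorem 1]{ZSD}, Zulfiqar, Sreeram, and Du establish six properties related to FLPORK: a
structure of the reduced matrices, four equivalences between optimality conditions, and the
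monotonicity of the error for nested interpolation data. The equivalences are obtained by
solving four Sylvester equations column by column and by diagonalizing both state matrices.
Monotonicity is then deduced from the first five properties, the optimality of FLPORK
\cite{ZSDa}, and three applications of a norm identity, one of which compares the two ROMs with
each other. The equivalences are recalled in \cite[Remark 1]{ZSDb}. We know of no other proof of
the theorem.

The Hilbert space view of such questions is well established. On the full boundary, the link
between best approximation with fixed poles and interpolation goes back to Walsh \cite{Walsh},
and it underlies the $\mathcal{H}_2$ theory in \cite{GAB}. The work closest to our argument is
that of Wolf \cite{Wolf} and Seiwald et al.\ \cite{SCSL}. There, Sylvester equations are used to
express the $\mathcal{H}_2$ inner product, and PORK is shown to be optimal in the subspace fixed
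by the poles and the input directions. Mlinari\'c and Gugercin \cite{MG} write
$\mathcal{L}_2$-optimality conditions as integrals against a general measure and derive
interpolation conditions from them. A pole-residue formula for the frequency-limited norm is
given in \cite{VPA}.

In this paper, we apply that view to FLPORK and prove all six properties, for stable real
systems, from one lemma. The lemma is the integral representation of the Gramians in \cite{GJ},
written for two different systems, and it is proved below. The structural property is obtained
as in \cite{ZSD}. The simplification lies in the other five. The equivalences, which assume
simple poles as in \cite{ZSD}, come from evaluating one inner product in three ways.
Monotonicity becomes the Pythagorean theorem and no longer depends on the other properties. No
result of \cite{ZSD} or \cite{ZSDa} is used.

\section{Preliminaries}\label{sec:pre}

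Let the original model and the ROM be
\[
H(s)=C(sI-A)^{-1}B,\qquad H_r(s)=C_r(sI-A_r)^{-1}B_r,
\]
of orders $n$ and $r$, with $m$ inputs and $p$ outputs. Throughout, these six matrices are real,
and $A$ and $A_r$ are stable, i.e., their eigenvalues have negative real parts. As in
\cite{ZSD}, the feedthrough terms are taken to be zero. The band is
$\Omega=[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2]$ with $0\le\omega_1<\omega_2$. The value
$\omega_2=\infty$ is allowed if integrals over $\Omega$ are read as limits in $\omega_2$. For a
stable complex matrix or scalar $M$, put
\[
\F(M)=\frac1{2\pi}\int_\Omega(j\nu I-M)^{-1}\,d\nu .
\]
The frequency-limited controllability Gramian $P_\Omega$ and the $\mathcal{H}_{2,\Omega}$-norm
are given by
\begin{equation}\label{eq:P}
AP_\Omega+P_\Omega A^T+\F(A)BB^T+BB^T\F(A^T)=0,\qquad \nrm{H}^2=\tr(CP_\Omega C^T).
\end{equation}
The superscript $T$ never includes conjugation. A rational matrix is called real if its
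coefficients are real. This section contains only the definitions needed to state the theorem.

\subsection{Necessary Conditions for a Local Optimum}

Let $\hat P_\Omega$, $P_{r,\Omega}$, $\hat Q_\Omega$, and $Q_{r,\Omega}$ solve
\begin{align}
A\hat P_\Omega+\hat P_\Omega A_r^T+\F(A)BB_r^T+BB_r^T\F(A_r^T)&=0,\label{eq:Ph}\\
A_rP_{r,\Omega}+P_{r,\Omega}A_r^T+\F(A_r)B_rB_r^T+B_rB_r^T\F(A_r^T)&=0,\label{eq:Pr}\\
A^T\hat Q_\Omega+\hat Q_\Omega A_r-\F(A^T)C^TC_r-C^TC_r\F(A_r)&=0,\nonumber\\
A_r^TQ_{r,\Omega}+Q_{r,\Omega}A_r+\F(A_r^T)C_r^TC_r+C_r^TC_r\F(A_r)&=0.\nonumber
\end{align}
The two Gramian-based conditions \cite{PL} that concern us are
\begin{align}
C\hat P_\Omega-C_rP_{r,\Omega}&=0,\label{eq:GR}\\
\hat Q_\Omega^TB+Q_{r,\Omega}B_r&=0.\label{eq:GL}
\end{align}
When $H$ and $H_r$ have simple poles, we write, following \cite{ZSD},
\[
H(s)=\sum_{k=1}^n\frac{l_kr_k^T}{s-\lambda_k},\qquad
H_r(s)=\sum_{k=1}^r\frac{\tilde l_k\tilde r_k^T}{s-\tl_k},
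\]
where $A_r=\tilde R\diag(\tl_1,\dots,\tl_r)\tilde R^{-1}$, the $\tilde r_k^T$ are the rows of
$\tilde R^{-1}B_r$, and the $\tilde l_k$ are the columns of $C_r\tilde R$. Set
\[
T_\Omega(s)=\sum_{k=1}^n\frac{\F(\lambda_k)+\F(-s)}{s-\lambda_k}\,l_kr_k^T,\qquad
T_{r,\Omega}(s)=\sum_{k=1}^r\frac{\F(\tl_k)+\F(-s)}{s-\tl_k}\,\tilde l_k\tilde r_k^T .
\]
The corresponding interpolation-based conditions \cite{Vui} are, for $i=1,\dots,r$,
\begin{align}
T_\Omega(-\tl_i)\tilde r_i&=T_{r,\Omega}(-\tl_i)\tilde r_i,\label{eq:TR}\\
\tilde l_i^TT_\Omega(-\tl_i)&=\tilde l_i^TT_{r,\Omega}(-\tl_i).\label{eq:TL}
\end{align}

\subsection{Literature Review}

We recall the two versions of FLPORK \cite{ZSDa} in the notation of \cite{ZSD}.

\subsubsection{$V$-type FLPORK}

The interpolation data are pairs $(\sigma_i,b_i)$, $i=1,\dots,r$, closed under conjugation, with
$\operatorname{Re}\sigma_i>0$ and $0\ne b_i\in\mathbb{C}^m$. If a point is repeated, its
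directions are linearly independent. The data are encoded in real matrices $S_r$ and $L_r$ such
that, for some invertible $U$,
\begin{equation}\label{eq:data}
S_r=U\diag(\sigma_1,\dots,\sigma_r)U^{-1},\qquad
L_rU=\begin{bmatrix}b_1&\cdots&b_r\end{bmatrix}.
\end{equation}
(In \cite{ZSD}, they are computed from $AV_r=V_rS_r+BL_r$, where $V_r$ is a real basis of a
rational Krylov subspace. Then $V_rU$ has the columns $(A-\sigma_iI)^{-1}Bb_i$.) The algorithm
solves
\begin{align}
AV_{r,\Omega}-V_{r,\Omega}S_r-\F(A)BL_r-BL_r\F(-S_r)&=0,\label{eq:V}\\
-S_r^TQ_{s,\Omega}-Q_{s,\Omega}S_r+\F(-S_r^T)L_r^TL_r+L_r^TL_r\F(-S_r)&=0,\label{eq:Q}
\end{align}
and returns
\begin{equation}\label{eq:ROM}
\begin{gathered}
A_r=-Q_{s,\Omega}^{-1}S_r^TQ_{s,\Omega},\qquad B_r=-Q_{s,\Omega}^{-1}L_r^T,\qquad
C_r=CV_{r,\Omega},\\
\hat B_\Omega=-Q_{s,\Omega}^{-1}\begin{bmatrix}L_r^T&\F(-S_r^T)L_r^T\end{bmatrix}.
\end{gathered}
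\end{equation}
The inverse exists by Remark~\ref{rem:inv} below. The algorithm is associated with the
interpolation conditions
\begin{equation}\label{eq:IR}
\mathscr{H}(-\tl_i)\bar r_i=\mathscr{H}_r(-\tl_i)\bar r_i,\qquad i=1,\dots,r,
\end{equation}
where
\[
\mathscr{H}(s)=C(sI-A)^{-1}\begin{bmatrix}B&\F(A)B\end{bmatrix},\quad
\mathscr{H}_r(s)=C_r(sI-A_r)^{-1}\hat B_\Omega,\quad
\bar r_i=\begin{bmatrix}\F(\tl_i)\tilde r_i\\\tilde r_i\end{bmatrix}.
\]

\subsubsection{$W$-type FLPORK}

This version applies the $V$-type algorithm to $(A^T,C^T,B^T)$, with left tangential directions
as data, and transposes the output. The transpose of the resulting $\hat B_\Omega$ is denoted by
$\hat C_\Omega$. The associated conditions are
\begin{equation}\label{eq:IL}
\bar l_i^T\mathscr{G}(-\tl_i)=\bar l_i^T\mathscr{G}_r(-\tl_i),\qquad i=1,\dots,r,
\end{equation}
where
\[
\mathscr{G}(s)=\begin{bmatrix}C\\C\F(A)\end{bmatrix}(sI-A)^{-1}B,\quad
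\mathscr{G}_r(s)=\hat C_\Omega(sI-A_r)^{-1}B_r,\quad
\bar l_i=\begin{bmatrix}\F(\tl_i)\tilde l_i\\\tilde l_i\end{bmatrix}.
\]

\section{Properties of FLPORK}

For stable strictly proper rational matrices $X$ and $Y$ with $m$ columns, define the
matrix-valued pairing
\[
\ip XY=\frac1{2\pi}\int_\Omega X(j\nu)\,Y(-j\nu)^T\,d\nu .
\]
It is bilinear, and $\ip{K_1X}{K_2Y}=K_1\ip XYK_2^T$ for constant $K_1,K_2$. Since
$\Omega=-\Omega$, we have $\ip YX=\ip XY^T$. If $Y$ is real, $Y(-j\nu)^T$ is the conjugate
transpose of $Y(j\nu)$.

\begin{lemma}\label{lem}
Let $M$ and $N$ be stable complex matrices, $X(s)=(sI-M)^{-1}B_1$, and $Y(s)=(sI-N)^{-1}B_2$.
Then $\ip XY$ is the unique solution $Z$ of
\[
MZ+ZN^T+\F(M)B_1B_2^T+B_1B_2^T\F(N^T)=0 .
\]
\end{lemma}

\begin{proof}
From $MX(s)=sX(s)-B_1$ and $Y(-s)^TN^T=-sY(-s)^T-B_2^T$, we get
\[
MX(s)Y(-s)^T+X(s)Y(-s)^TN^T+X(s)B_2^T+B_1Y(-s)^T=0 .
\]
Put $s=j\nu$ and integrate over $\Omega=-\Omega$. The solution is unique because $M$ and $-N^T$
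have no common eigenvalue.
\end{proof}

In particular, the norm \eqref{eq:P} of any stable strictly proper real $G$ satisfies
$\nrm{G}^2=\tr\ip GG$. The following is Theorem~1 of \cite{ZSD}, with the same numbering of
parts.

\begin{theorem}\label{thm}
Under the assumptions of Section~\ref{sec:pre}, the following statements hold. In parts 2--5,
$H$ and $H_r$ are assumed to have simple poles, and $H_r$ need not come from FLPORK.
\begin{enumerate}
\item The matrices produced by $V$-type and $W$-type FLPORK satisfy, respectively,
\begin{equation}\label{eq:str}
\hat B_\Omega=\begin{bmatrix}B_r&\F(A_r)B_r\end{bmatrix},\qquad
\hat C_\Omega=\begin{bmatrix}C_r\\C_r\F(A_r)\end{bmatrix}.
\end{equation}
\item If $\hat B_\Omega$ is as in \eqref{eq:str}, then \eqref{eq:GR} is equivalent to \eqref{eq:IR}.
\item If $\hat C_\Omega$ is as in \eqref{eq:str}, then \eqref{eq:GL} is equivalent to \eqref{eq:IL}.
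\item If $\hat B_\Omega$ is as in \eqref{eq:str}, then \eqref{eq:TR} is equivalent to \eqref{eq:IR}.
\item If $\hat C_\Omega$ is as in \eqref{eq:str}, then \eqref{eq:TL} is equivalent to \eqref{eq:IL}.
\item Let $H_{r_1}$ and $H_r$ be produced by the same type of FLPORK, and let the interpolation
data of $H_{r_1}$ be contained in those of $H_r$. Then
\[
\nrm{H-H_r}^2=\nrm{H-H_{r_1}}^2-\nrm{H_r-H_{r_1}}^2\le\nrm{H-H_{r_1}}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x(s)=(sI-A)^{-1}B$ and $x_r(s)=(sI-A_r)^{-1}B_r$, so that $H=Cx$ and $H_r=C_rx_r$. We
treat the $V$-type statements first.

\smallskip
\emph{Part 1.} By \eqref{eq:ROM}, $(sI-A_r)^{-1}B_r=-Q_{s,\Omega}^{-1}(sI+S_r^T)^{-1}L_r^T$.
Integration over $s=j\nu$, $\nu\in\Omega$, gives
$\F(A_r)B_r=-Q_{s,\Omega}^{-1}\F(-S_r^T)L_r^T$.

\smallskip
\emph{Parts 2 and 4.} Applied to \eqref{eq:Ph} and \eqref{eq:Pr}, Lemma~\ref{lem} gives
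$C\hat P_\Omega-C_rP_{r,\Omega}=\ip{H-H_r}{x_r}$. The rows of $\tilde R^{-1}x_r$ are
$\phi_i(s)=\tilde r_i^T/(s-\tl_i)$. Hence \eqref{eq:GR} is equivalent to
\begin{equation}\label{eq:orth}
\ip H{\phi_i}=\ip{H_r}{\phi_i},\qquad i=1,\dots,r.
\end{equation}
For the scalar $N=\tl_i$, the lemma reads
\[
\ip{(sI-M)^{-1}B_1}{\phi_i}=(-\tl_iI-M)^{-1}\big(\F(M)+\F(\tl_i)I\big)B_1\tilde r_i .
\]
Apply this once to the realization $H=C(sI-A)^{-1}B$, and once to each term
$l_k(s-\lambda_k)^{-1}r_k^T$ of $H$. The two results are
\[
\ip H{\phi_i}=\mathscr{H}(-\tl_i)\bar r_i,\qquad \ip H{\phi_i}=T_\Omega(-\tl_i)\tilde r_i .
\]
By \eqref{eq:str}, the same formulas hold for $H_r$ with $\mathscr{H}_r$ and $T_{r,\Omega}$. Thus
\eqref{eq:IR} and \eqref{eq:TR} are both the condition \eqref{eq:orth}.

\smallskip
\emph{Part 6.} Let $\psi(s)=-(sI+S_r^T)^{-1}L_r^T$. By \eqref{eq:data}, $U^T\psi$ has the rows
$-b_i^T/(s+\sigma_i)$. So the rows of $\psi$ span the complex vector space
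\[
\mathcal{S}=\operatorname{span}\big\{b_i^T/(s+\sigma_i):i=1,\dots,r\big\}.
\]
Applied to \eqref{eq:V} and \eqref{eq:Q}, Lemma~\ref{lem} gives $V_{r,\Omega}=\ip x\psi$ and
$Q_{s,\Omega}=\ip\psi\psi$. Since $x_r=Q_{s,\Omega}^{-1}\psi$, the ROM \eqref{eq:ROM} is
\begin{equation}\label{eq:LS}
H_r=\ip H\psi\ip\psi\psi^{-1}\psi,\qquad\text{and hence}\qquad\ip{H-H_r}\psi=0 .
\end{equation}
If $G$ is real, of size $p\times m$, and has its rows in $\mathcal{S}$, then $H_r-G=K\psi$ for a
constant $K$. Therefore $\ip{H-H_r}{H_r-G}=0$, and
\begin{equation}\label{eq:pyth}
\nrm{H-G}^2=\nrm{H-H_r}^2+\nrm{H_r-G}^2 .
\end{equation}
By \eqref{eq:LS} for the smaller data set, the rows of $H_{r_1}$ lie in $\mathcal{S}$. Take
$G=H_{r_1}$.

\smallskip
\emph{Parts 3 and 5, and the $W$-type statements.} Replace the two models by $(A^T,C^T,B^T)$ and
$(A_r^T,C_r^T,B_r^T)$. Then $\hat P_\Omega$, $P_{r,\Omega}$, $\hat B_\Omega$, and $\tilde r_i$
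become $-\hat Q_\Omega$, $Q_{r,\Omega}=Q_{r,\Omega}^T$, $\hat C_\Omega^T$, and $\tilde l_i$. So
\eqref{eq:GR}, \eqref{eq:TR}, and \eqref{eq:IR} become the transposes of \eqref{eq:GL},
\eqref{eq:TL}, and \eqref{eq:IL}. The two types of FLPORK are exchanged, and the norm
$(\tr\ip GG)^{1/2}$ is unchanged when $G$ is transposed.
\end{proof}

\begin{remark}\label{rem:inv}
The identity $Q_{s,\Omega}=\ip\psi\psi$ was obtained without inverting $Q_{s,\Omega}$, and it
shows that this real symmetric matrix is positive definite. Indeed,
$c^TQ_{s,\Omega}c=\nrm{c^T\psi}^2$ for real $c$. If this is zero, the rational function
$c^T\psi$ vanishes on a segment, hence identically. The $r$ functions $b_i^T/(s+\sigma_i)$ are
linearly independent, as their residues show, so $c=0$.
\end{remark}

\begin{remark}
By \eqref{eq:pyth}, $V$-type FLPORK returns the best approximation of $H$ among all real
$p\times m$ functions with rows in $\mathcal{S}$. The optimality claims of \cite{ZSDa} follow as
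well: \eqref{eq:LS} gives $\ip{H-H_r}{x_r}=0$, which is \eqref{eq:GR}, and $G=0$ in
\eqref{eq:pyth} gives the pseudo-optimality identity
\begin{equation}\label{eq:pseudo}
\nrm{H-H_r}^2=\nrm{H}^2-\nrm{H_r}^2 .
\end{equation}
\end{remark}

Approximations of $P_\Omega$ that improve monotonically are described in \cite[Section 4]{ZSD}.
Proposition~\ref{prop} states this monotonicity in the semidefinite order $\preceq$; it makes no
claim of convergence. For the whole frequency axis, a description of low-rank Gramian
approximations by orthogonal projection is given in \cite{ORW}.

\begin{proposition}\label{prop}
Let $\bar P_r=V_{r,\Omega}Q_{s,\Omega}^{-1}V_{r,\Omega}^T$ be formed from $V$-type FLPORK, and
let $\bar P_{r_1}$ be formed in the same way from a conjugation-closed subset of the data. Then
$0\preceq\bar P_{r_1}\preceq\bar P_r\preceq P_\Omega$.
\end{proposition}

\begin{proof}
None of these matrices depends on $C$, so we may take $C=c^T$ for any real vector $c$. By
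\eqref{eq:LS}, $\nrm{H_r}^2=c^T\bar P_rc\ge0$, and \eqref{eq:pseudo} gives
$\nrm{H-H_r}^2=c^T(P_\Omega-\bar P_r)c\ge0$. The same holds for $r_1$. Now apply part 6 of
Theorem~\ref{thm}.
\end{proof}

\section{Numerical Example}

The following illustration can be checked by hand and plays no role in the proofs. Let
$\Omega=[-1,1]$ and
\[
H(s)=\frac1{s+1}+\frac1{s+2-\sqrt3}+\frac1{s+2+\sqrt3}.
\]
For $a,b>0$, Lemma~\ref{lem} gives
\[
\Big\langle\frac1{s+a},\frac1{s+b}\Big\rangle=\frac{\arctan(1/a)+\arctan(1/b)}{\pi(a+b)},
\]
so $\nrm{H}^2=\frac52+\frac{4\sqrt3}9$. With $S_r=\diag(\sqrt3,1/\sqrt3)$ and
$L_r=\begin{bmatrix}1&1\end{bmatrix}$,
\[
\ip H\psi=-\begin{bmatrix}\frac{1+13\sqrt3}{48}&\frac{13+5\sqrt3}{16}\end{bmatrix},\qquad
\ip\psi\psi=\sqrt3\begin{bmatrix}1/18&1/8\\1/8&1/3\end{bmatrix}.
\]
Formula \eqref{eq:LS}, used with the first point and then with both points, yields
\[
H_1(s)\approx\frac{5.0915}{s+\sqrt3},\qquad
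H_2(s)\approx-\frac{1.1794}{s+\sqrt3}+\frac{2.7870}{s+1/\sqrt3}.
\]
To four decimals, the squared errors are $0.7753$ and $0.0746$. Their difference is
$\nrm{H_2-H_1}^2\approx0.7007$, as part 6 of Theorem~\ref{thm} requires.

\section{Conclusion}

For stable real systems, the matrix equations of FLPORK compute the inner products needed for a
linear least-squares fit on the frequency band. The monotonicity of the error for nested data
follows at once. For simple poles, the Gramian-based and interpolation-based conditions
considered here are the normal equations of such a fit. Together with one line for the structure
of the reduced matrices, these two observations prove the whole of Theorem~1 of \cite{ZSD}.

\end{document}
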